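# Type II chain graph models for categorical data: A dichotomy for maximum likelihood estimation

Claude

*Autonomous unpublished manuscript*

We determine the chain graphs whose type II (AMP) model for categorical variables has a unimodal likelihood for every table of positive counts. The condition concerns the minimal separators $D$ of two non-adjacent vertices $a,c$ inside a chain component: either all parents of $D$ are parents of $a$, or all are parents of $c$. When it holds, maximum likelihood estimation splits into independent strictly concave problems, solvable to any accuracy in polynomial time. When it fails, for every choice of the numbers of levels (at least two), some positive table has more than one maximum likelihood estimate. In that case it is also NP-hard to approximate the maximum of the log-likelihood within an additive error of one, with the graph fixed and the numbers of levels part of the input. Both failures occur on a five-vertex graph in the smooth subclass of Nicolussi and Colombi.

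*Keywords:* AMP Markov property; categorical variables; chain graph models; maximum likelihood; multimodality; NP-hardness

## 1. Introduction

The chain graph models of Andersson, Madigan and Perlman [1], called graphical models of type II (GMs II) after [4], combine a log-linear association among responses with marginal effects of explanatory variables. For categorical data they can be singular [4]. Nicolussi and Colombi [12] gave a subclass that is smooth, and selected models in it by likelihood ratio tests.

Such a test needs the global maximum of the likelihood, whereas fitting algorithms are local. Smoothness supports the asymptotic theory of that maximum, but it does not say whether the maximum is unique or can be found. This work settles both questions for every chain graph.

The closest earlier result is Theorem 13 of Drton [4]: with positive counts, the type II likelihood is unimodal if all chain components are complete. Unimodality also holds when the model coincides with one of type I, which is a product of conditional log-linear models [11]. Iterative fitting of discrete chain graph models is discussed in [3, 13], and the Gaussian type II case in [5]. For Gaussian variables, multimodality already occurs for $v\to a-c\leftarrow w$ [6], a graph that is harmless for categorical variables. We know of no earlier necessary and sufficient condition, or hardness result, for discrete GMs II.

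We introduce a class of chain graphs, called *one-sided*, and prove two theorems about tables with positive counts.

- For any fixed numbers of levels, the maximum likelihood estimate is unique for all such tables if and only if the graph is one-sided. The log-likelihood is then strictly concave in suitable coordinates (Theorem 4.1).
- For each fixed graph, with the numbers of levels part of the input, the maximum can be approximated in polynomial time if the graph is one-sided. Otherwise approximating it is NP-hard (Theorem 4.2).

Thus there is no intermediate behaviour, and smoothness does not prevent the bad case.

The proofs use biflags [1], collapsibility [2] and ideas from the theory of complete separators [7, 15]. One reduction uses a gadget of Shitov [14]. The other passes through an entropy objective of the kind studied by Halperin and Karp [10].

Section 2 describes the models and Section 3 the one-sided graphs. Section 4 states the main results, and Section 5 applies them to a graph and a table. Proofs are in the appendices.

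## 2. Graphical models of type II

### 2.1. Graph theory

Let $G$ be a chain graph with vertex set $V$. We write $\mathrm{pa}(A)$ for the set of parents of vertices in $A$, and $\mathrm{ch}(v)$ for the set of children of $v$. For a subset $W$ of a chain component $T$, the induced undirected graph is $G_W$. The set $\mathrm{nb}(A)$ consists of the vertices outside $A$ that are joined to $A$ by an undirected edge. The empty set counts as complete.

Let $a,c$ be non-adjacent vertices of a connected undirected graph. An $a$–$c$ *separator* is a set $D$, containing neither vertex, that meets every path between them. If $D$ is minimal under inclusion, the components containing $a$ and $c$ after its removal are *full*: every vertex of $D$ has a neighbour in each of them.

### 2.2. The model and its likelihood

Each vertex $u$ carries a variable $X_u$ with levels $0,\dots,d_u-1$, where $d_u\ge2$. The set of configurations of $A\subseteq V$ is $\mathcal X_A$. The GM II $\mathcal P(G)$ consists of the strictly positive distributions that obey the Markov properties (C1), (C2a) and (C3b) of [4, 12]. We use the following equivalent description.

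Fix a component $T$, and let $P$ be the union of the components that contain a parent of $T$. A configuration $x\in\mathcal X_P$ is called a *stratum*. For $v\in P$ put
$$S_v=T\setminus \mathrm{ch}(v).$$
For $W\subseteq T$, let $\mathcal N(W)$ be the set of families $(p_x)_{x\in\mathcal X_P}$ of positive distributions on $\mathcal X_W$ such that:

- **(M)** each $p_x$ is a product of functions of complete subsets of $G_W$;
- **(R)** for each $v\in P$, the margin of $p_x$ on $S_v\cap W$ does not change when only $x_v$ changes.

By (C1), a member of $\mathcal P(G)$ is a product of one conditional distribution for each component. These factors vary independently, and the factor of $T$ ranges over $\mathcal N(T)$. Indeed, (M) is (C2a) by the Hammersley–Clifford theorem [11]. Property (R) is (C3b), as one sees by changing the non-parents of a set one at a time; compare [12, Theorem 3.2].

For a table of counts $n$, the log-likelihood is
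$$\ell=\sum_T\ell_T,\qquad \ell_T=\sum_{x\in\mathcal X_P}\ \sum_{y\in\mathcal X_T}n(x,y)\log p_x(y).$$
A table is *positive* if all its entries are positive integers. A maximum likelihood estimate (MLE) then exists, because the model is closed in the open simplex and $\ell\to-\infty$ at the boundary.

## 3. One-sided chain graphs

### 3.1. A condition on separators

**Definition 1.** A chain graph is *one-sided* if, for every component $T$, all non-adjacent $a,c\in T$ and every minimal $a$–$c$ separator $D$ of $G_T$,
$$\mathrm{pa}(D)\subseteq\mathrm{pa}(a)\qquad\text{or}\qquad \mathrm{pa}(D)\subseteq\mathrm{pa}(c).\tag{3.1}$$

**Example 1.** Condition (3.1) is void in a complete component. It also holds in any component whose vertices all have the same parents.

The condition can be expressed through two forbidden configurations.

**Definition 2.** A *long biflag* consists of $v,w\in P$, possibly equal, and a chordless path $a,h_1,\dots,h_r,c$ of $G_T$ such that
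$$r\ge1,\qquad a\in S_v,\qquad c\in S_w,\qquad h_1,\dots,h_r\notin S_v\cup S_w .$$
A *twist* consists of $v,w\in P$ and a four-cycle $a-a'-c-c'-a$ of $G_T$, with $a$ and $c$ non-adjacent, such that
$$a,a'\in S_v\setminus S_w,\qquad c,c'\in S_w\setminus S_v .$$
The edge $a'-c'$ may be present or absent.

If an end of a long biflag lies in $S_v\cap S_w$, the path is also a long biflag with a single parent. We therefore always assume that either $v=w$, or $a\notin S_w$ and $c\notin S_v$. These are the biflags of [1] whose path has at least three vertices.

**Theorem 3.1.** *A chain graph is one-sided if and only if it has no long biflag and no twist.*

The proof is in Appendix A. Both configurations can be detected in polynomial time, the first by a connectivity search for each choice of $v,w,a,c$.

**Example 2.** Take the chordless cycle $a-a'-c-c'-a$ with arrows $v\to c$, $v\to c'$, $w\to a$ and $w\to a'$. It has a twist but no long biflag, so both configurations are needed.

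### 3.2. Decomposition into blocks

**Definition 3.** Let $W\subseteq T$. A non-empty connected set $K\subseteq W$ is *detachable in* $W$ if its boundary $B=\mathrm{nb}(K)\cap W$ is complete and every $S_v$ that meets $K$ contains $B$. A detachable set is

- a *linear block* if $K\cup B$ is complete;
- a *log-linear block* if every $S_v$ that meets $K$ contains $K$.

**Theorem 3.2.** *In a one-sided chain graph, every non-empty subset $W$ of a component contains a linear or a log-linear block.*

The proof is in Appendix A. By removing blocks one at a time, we obtain a partition of each component.

## 4. The unimodal subclass of GMs II

**Theorem 4.1.** *Let $G$ be a chain graph and fix any numbers of levels $d_u\ge2$. The following are equivalent.*

(i) *$G$ is one-sided.*

(ii) *$\mathcal P(G)$ has an analytic parametrization by an open convex set, with analytic inverse, in which the Hessian of $\ell$ is everywhere negative definite for every positive table.*

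(iii) *For every positive table, $\ell$ has exactly one local maximum on $\mathcal P(G)$.*

(iv) *For every positive table, the MLE is unique.*

The proof is in Appendix B. The coordinates in (ii) are conditional probabilities for the linear blocks and conditional log-linear parameters for the other blocks. Each block is fitted separately.

The next theorem shows that, outside this class, no efficient algorithm overcomes the lack of concavity unless P = NP.

**Theorem 4.2.** *Fix a chain graph $G$. The input consists of numbers of levels $d_u\ge2$ and a positive table, with counts written in unary.*

(a) *If $G$ is one-sided, $\max\ell$ can be computed within $\varepsilon$ in time polynomial in the sample size and $\log(1/\varepsilon)$.*

(b) *If $G$ is not one-sided, computing $\max\ell$ within an additive error of $1$ is NP-hard.*

The proof is in Appendix C. The saturated maximum is explicit, so the same dichotomy holds for the likelihood ratio statistic against the saturated model.

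**Example 3.** The two graphs selected in [12, Section 5] for the European Values Study are one-sided. Their only non-complete component is a three-vertex path whose middle vertex has no parents. On positive tables their likelihoods therefore have no spurious local maxima.

**Example 4.** The path $2-3-4-5-6$ with $1\to2$ and $1\to3$ is one-sided, so its model is smooth by (ii). In fact it is the model of the directed acyclic graph $6\to5\to4\to3\to2$, $1\to2$, $1\to3$. This graph violates the condition of [12, Theorem 4.1], as the vertex $3$ and the set $\{4,6\}$ show. The necessity claim in [12, Theorem 4.2] therefore does not hold as stated, and we do not use it.

## 5. Application to a smooth GM II

Consider the graph with undirected edges $1-2$ and $3-4-5$, and arrows
$$1\to3,\qquad1\to4,\qquad2\to4,\qquad2\to5 .$$
It is Figure 4 of [12], where it illustrates a smooth GM II that is not of type I. The separator $\{4\}$ has parents $\{1,2\}$, while $\mathrm{pa}(3)=\{1\}$ and $\mathrm{pa}(5)=\{2\}$. The graph is not one-sided, so fitting this smooth five-variable model is NP-hard when the numbers of levels grow.

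Non-uniqueness appears already in the following binary table, which has 296 observations.

| $(x_1,x_2)$ | count of $(x_3,x_4,x_5)$ |
|---|---|
| $(0,0)$ | $3^{x_3+x_5}$ |
| $(0,1)$ | $28$ if $x_3=0$; $4$ if $x_3=1$ |
| $(1,0)$ | $28$ if $x_5=0$; $4$ if $x_5=1$ |
| $(1,1)$ | $1$ |

The table and the model are invariant under exchanging the levels of $X_4$, so a unique MLE would be invariant too. In an invariant member of the model, $X_3,X_4,X_5$ are independent in each stratum and $X_4$ is uniform. The best such member has
$$\Pr(X_3=1\mid X_1=0)=\Pr(X_5=1\mid X_2=0)=\tfrac14 .$$

Perturb this member in the stratum $(0,0)$ only. Put $\Pr(X_4=0)=\frac12+s$ and, for $i=3,5$,
$$\Pr(X_i=1\mid X_4=0)=\tfrac14-\tfrac37s+\tfrac67s^2,\qquad \Pr(X_i=1\mid X_4=1)=\tfrac14+\tfrac37s+\tfrac67s^2 .$$
The margins of $X_3$ and $X_5$ are unchanged, so we remain in the model. The log-likelihood changes by
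$$32\left(-2+\tfrac87+\tfrac87\right)s^2+O(s^3)=\tfrac{64}{7}s^2+O(s^3),$$
which is positive for small $s\ne0$. Hence no MLE is invariant, and there are at least two.

Ties between global maxima require special tables. For this graph, however, multimodality persists on an open set of tables (Remark 1).

## Appendix A: Proof of the graphical results

**Lemma 1.** *Let $H$ be an induced subgraph of $G_T$, and let $F_1,F_2$ be distinct full components of $H-D$. Suppose that $S_v$ meets $F_1$, that $S_w$ meets $F_2$, and that neither contains $D$, where $v=w$ is allowed. Then $G$ has a long biflag or a twist.*

*Proof.* Assume that there is no long biflag. For $d\in D\setminus S_v$, let $\pi_1(d)$ be a shortest path in $F_1\cup\{d\}$ from $d$ to $S_v$. It is chordless, and only its last vertex lies in $S_v$. For $d\in D\setminus S_w$, define $\pi_2(d)$ in the same way from $F_2$ and $S_w$.

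If $S_v$ met $F_2$, we could join $\pi_1(d)$ to a shortest path in $F_2\cup\{d\}$ from $d$ to $S_v$. This would be a long biflag with the single parent $v$. So $S_v\cap F_2=\varnothing$, and likewise $S_w\cap F_1=\varnothing$.

If some $d\in D$ lay outside $S_v\cup S_w$, then $\pi_1(d)$ and $\pi_2(d)$ would together form a long biflag. Hence $D\subseteq S_v\cup S_w$, and $D$ contains vertices $a'\in S_v\setminus S_w$ and $c'\in S_w\setminus S_v$.

The path $\pi_1(c')$ has no interior vertex, since otherwise it would be a long biflag. Thus $c'$ has a neighbour $a\in F_1\cap S_v$. Similarly, $a'$ has a neighbour $c\in F_2\cap S_w$. The vertices $a$ and $a'$ are adjacent, for otherwise $a,c',a'$ would be a long biflag with parent $v$. Likewise $c$ and $c'$ are adjacent. Since $a$ and $c$ are not adjacent, these four vertices form a twist. ∎

### Proof of Theorem 3.1

Condition (3.1) fails exactly when there are $v,w$ such that $a\in S_v$, $c\in S_w$, and $D$ is contained in neither set. Lemma 1 then gives a long biflag or a twist.

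Conversely, take a long biflag or a twist, and any minimal $a$–$c$ separator $D$. In the first case $D$ contains some $h_i$. In the second it contains $a'$ and $c'$. In both cases $D$ is contained in neither $S_v$ nor $S_w$. ∎

### Proof of Theorem 3.2

Every connected component of $G_W$ is detachable. Choose a detachable set $K$ that is minimal under inclusion, with boundary $B$, and put $H=G_{K\cup B}$. Call $v$ *partial* if $S_v$ meets $K$ without containing it. Suppose that $H$ is not complete and that some $v$ is partial. We shall find a smaller detachable set.

*Step 1: $H$ has no complete separator.* Otherwise it has a complete minimal separator $D$, with full components $F_1,F_2$. The complete set $B$ misses one of them, say $F_2$. Then $F_2\subseteq K$ and its boundary in $W$ is $D$. Also $F_2\ne K$, since equality would give $D=B$ and leave no room for $F_1$.

By minimality, $F_2$ is not detachable. So some $S_w$ meets $F_2$ and does not contain $D$. This set contains $B$, because it meets $K$. By Lemma 1 with equal parents, it misses $F_1$. Hence $B$ misses $F_1$ too, and the same argument gives a set $S_v$ that meets $F_1$ and does not contain $D$. Now Lemma 1 contradicts Theorem 3.1.

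*Step 2: if $v$ is partial, then $S_v\cap H$ is complete.* Let $F$ be a component of $H-S_v$. Its boundary in $H$ lies in $S_v$. This boundary is complete, because a shortest path through $F$ between two non-adjacent boundary vertices would be a long biflag. By Step 1 it cannot separate $F$ from any other vertex, so it equals $S_v\cap H$.

*Step 3: the union $R$ of the sets $S_v\cap H$, over partial $v$, is complete.* Suppose that $a\in S_v$ and $c\in S_w$ are non-adjacent vertices of $H$, with $v,w$ partial. A minimal $a$–$c$ separator of $H$ is not complete, by Step 1. By Step 2, it is contained in neither $S_v$ nor $S_w$. Lemma 1 again gives a contradiction.

The set $R$ contains $B$ and meets $K$. It is not all of $H$, since $H$ is not complete. A component $K'$ of $H-R$ is therefore a proper subset of $K$, with complete boundary. If $S_v$ meets $K'$, then $v$ is not partial, so $S_v\supseteq K\cup B$. Thus $K'$ is detachable, which contradicts the choice of $K$. ∎

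## Appendix B: Proof of Theorem 4.1

### The concave parametrization

Let $K$ be detachable in $W$, with boundary $B$. Let $\mathcal Q(K)$ be the set of families of positive conditional distributions $q_x(y_K\mid y_B)$ with two properties. They are products of functions of complete subsets of $K\cup B$. For each $v$, their margin on $S_v\cap K$ does not change with $x_v$.

**Lemma 2.** *The formula $p_x(y_W)=p'_x(y_{W\setminus K})\,q_x(y_K\mid y_B)$ defines a bijection from $\mathcal N(W\setminus K)\times\mathcal Q(K)$ onto $\mathcal N(W)$.*

*Proof.* Each complete subset of $W$ lies in $K\cup B$ or in $W\setminus K$. Summing the factors that involve $K$ over $y_K$ gives a function of the complete set $B$. So $p_x$ satisfies (M) exactly when it has the displayed form with both factors factorizing as required.

If $S_v$ misses $K$, property (R) for $v$ concerns $p'$ alone. If $S_v$ meets $K$, it contains $B$, and
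$$p_x(y_{S_v\cap W})=p'_x(y_{S_v\cap (W\setminus K)})\;q_x(y_{S_v\cap K}\mid y_B).$$
The two factors are a margin and a conditional distribution of the left side. Hence the left side is unaffected by $x_v$ exactly when both factors are. ∎

Assume (i). By Theorem 3.2 and Lemma 2, the model is a product of sets $\mathcal Q(K)$, one for each block, and $\ell$ is the sum of the corresponding terms $\sum n\log q$.

For a linear block the factorization requirement is void. Thus $\mathcal Q(K)$ is the intersection of an affine space with the positive orthant. In affine coordinates, $\sum n\log q$ has negative definite Hessian.

For a log-linear block the requirement on margins says only that $q_x$ depends on $x$ through $x_{\mathrm{pa}(K)}$. Thus $\mathcal Q(K)$ is a conditional log-linear model. We use its log-linear parameters, modulo functions of $(y_B,x_{\mathrm{pa}(K)})$. The Hessian is minus a positively weighted sum of conditional covariance matrices, and it is negative definite on this quotient.

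All these changes of coordinates are analytic in both directions, which proves (ii). Since an MLE exists, (ii) implies (iii), and (iii) implies (iv).

### Non-uniqueness

It remains to show that a long biflag or a twist in a component $T$ contradicts (iv). It suffices to consider $\ell_T$, since a multiple of any positive table on $P\cup T$ is the margin of a positive table on $V$.

**Lemma 3.** *Suppose that $\ell_T$ has a unique maximizer for every positive table. Let $T'\subseteq T$ and $P'\subseteq P$. Then the same holds for the model defined by (M) and (R) on $T'$, with parents $P'$ and all variables binary.*

*Proof.* Let $\Gamma$ be the group that permutes the non-zero levels of each variable in $P'\cup T'$, and all levels of each other variable in $P\cup T$. It preserves $\mathcal N(T)$. Let $\tilde x$ and $\tilde y$ record which variables of $P'$ and $T'$ are non-zero.

An invariant family is obtained from a binary family $\tilde p_{\tilde x}(\tilde y)$ by spreading each probability evenly over the configurations $y$ with the given $\tilde y$. It satisfies (M) and (R) exactly when $\tilde p$ does. For (M), restrict to the levels $0,1$ on $T'$ and $0$ elsewhere in one direction, and compose the factors with $y\mapsto\tilde y$ in the other. For (R), corresponding margins determine each other.

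Spread a positive binary table evenly in the same way, and clear denominators. On invariant families, the two log-likelihoods agree up to a positive factor and an additive constant. The unique maximizer for the spread table is invariant. Hence the binary table has a unique maximizer. ∎

We may now assume that all variables are binary and that only the vertices of the long biflag or twist are present. We shall give a group of symmetries of the model and an invariant table $n\ge0$ for which some member of the model has likelihood strictly above the supremum over the invariant members.

This is enough. Adding counts only lowers log-likelihoods, so the strict inequality persists for the positive table $Qn+1$ when $Q$ is large. No maximizer for that table is invariant, so there are at least two.

Below, $N$ is large, $\epsilon=1/N$, and $L$ is the likelihood. The *light* stratum is the one in which the parents are zero.

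*Long biflag.* Exchange the levels of all of $h_1,\dots,h_r$, in the light stratum only. This preserves (M) and (R). In the light stratum, observe each of
$$(1,0,\dots,0,1)\qquad\text{and}\qquad(1,1,\dots,1,1)$$
once. In every other stratum, observe the zero configuration $N$ times.

Let $\alpha=\Pr(X_a=1)$ and $\gamma=\Pr(X_c=1)$ in the light stratum. For an invariant family, $X_a$ is independent of $X_{h_1}$ there, and hence of $X_c$. If $v=w$, the other stratum has the same joint law of $(X_a,X_c)$. If $v\ne w$, one other stratum shares $\alpha$ and another shares $\gamma$. In both cases
$$L\le\alpha^2\gamma^2(1-\alpha)^N(1-\gamma)^N\le N^{-4}.$$

Now use the following Markov chain in every stratum. The variables $X_{h_i}$ are all equal, and they equal $1$ with probability $\epsilon$. If they equal $1$, then $X_a=X_c=1$. Otherwise $X_a$ and $X_c$ are independent Bernoulli variables with parameter $\epsilon$. This gives
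$$L\ge(1-\epsilon)\epsilon^3(1-3\epsilon)^{3N},$$
which is of order $N^{-3}$. The chain is a limit of positive Markov chains, so the required inequality holds for large $N$.

*Twist.* The group is generated by two maps, both acting in all strata. One exchanges the levels of $a$ and $a'$ simultaneously, and the other those of $c$ and $c'$. In the light stratum, observe once each of the four configurations with $y_a\ne y_{a'}$ and $y_c\ne y_{c'}$. In the other strata, observe $N$ times each of the four configurations with $y_a=y_{a'}$ and $y_c=y_{c'}$. The sample size is $n_+=4+12N$.

Use $\pm1$ coding. In an invariant family, the only non-constant log-linear terms are those of $\{a,a'\}$, $\{c,c'\}$ and the set of all four vertices. The last vanishes by (M), because $a$ and $c$ are not adjacent. So the two pairs are independent. Let $\alpha$ and $\gamma$ be their probabilities of disagreement in the light stratum. Then
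$$4^{n_+}L\le\alpha^4\gamma^4(1-\alpha)^{4N}(1-\gamma)^{4N}\le N^{-8}.$$

For a better fit, give each configuration in the light stratum the weight $\epsilon^{j/2}$, where $j$ is the number of edges of the four-cycle whose ends disagree. The four observations have weights $\epsilon,\epsilon,\epsilon^2,\epsilon^2$, and the total weight is $2+12\epsilon+2\epsilon^2$. Each of the two pairs disagrees with probability at most $4\epsilon$. In the other strata, use the product of the two pair margins.

This family satisfies (M) and (R), and $4^{n_+}L$ is at least a constant times $N^{-6}$. This completes the proof of Theorem 4.1. ∎

**Remark 1.** For the binary graph of Section 5, take the table built above for a long biflag. A family in which $X_4$ is uniform in the light stratum gives each light observation probability at most $2\alpha\gamma$, so $L\le4N^{-4}$. For large $N$ and $Q$, the supremum over these families is therefore strictly below the maximum for the table $Qn+1$.

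These families separate the model into two open parts, which the symmetry exchanges. The suprema involved are continuous in the table. Hence every table with sufficiently close relative frequencies has a local maximum in each part.

## Appendix C: Proof of Theorem 4.2

### Part (a)

Let $n_+$ be the sample size. In each block the uniform conditional distribution is feasible, and every count is at least one. So every optimal conditional probability is at least $|\mathcal X_V|^{-n_+}$.

For a linear block, we impose this lower bound on $q$. For a log-linear block, $\log q$ lies in an explicit rational linear space, and we may restrict the search to the box of radius $n_+|\mathcal X_V|$ in that space.

In both cases we maximize a concave function over an explicit rational polytope of polynomial size. Its Lipschitz constant has polynomial logarithm, and its values and gradients can be approximated in polynomial time. The ellipsoid method [9] gives the result. ∎

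### Part (b): common construction

By Theorem 3.1, some component $T$ falls under one of three cases.

1. It has a long biflag with $v=w$.
2. It has a long biflag with $a\in S_v\setminus S_w$ and $c\in S_w\setminus S_v$.
3. It has a twist and no long biflag.

Put $A=\{a\}$ and $C=\{c\}$ in Cases 1 and 2. Put $A=\{a,a'\}$ and $C=\{c,c'\}$ in Case 3. Let
$$Z=(S_v\cup S_w)\setminus(A\cup C).$$

In Cases 1 and 2, delete $Z$, $a$ and the neighbours of $a$ from $G_T$. Let $F$ be the remaining component that contains $c$, and put $B=\mathrm{nb}(F)\setminus Z$. The biflag shows that $B\neq\varnothing$. In Case 3, put $F=\{c\}$ and $B=\{a',c'\}$.

In all cases $F$ is connected, every vertex of $B$ is adjacent to $a$ and to $F$, and $B\cup Z$ separates $a$ from $c$. In Case 3 the separation holds because a shortest path avoiding $B\cup Z$ would be a long biflag.

Call the vertices of $\{a\}\cup B\cup F$ *active*. Those outside $A\cup C$ are children of both $v$ and $w$. The vertices of $F$ all have the same levels as $c$. Variables whose levels are not specified are binary.

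A configuration $\beta\in\mathcal X_B$ is called a *class*. Let $\omega(i,\beta,j)\in\mathcal X_T$ equal $i$ at $a$, $\beta$ on $B$, $j$ throughout $F$, and zero elsewhere. We need two facts.

*Upper bounds.* In each stratum, separation implies that the matrix
$$R_\beta(i,j)=\Pr(X_a=i,\ X_B=\beta,\ X_c=j,\ X_Z=0)\tag{C.1}$$
has rank one. Its $(i,j)$ entry bounds the probability of $\omega(i,\beta,j)$.

*Feasible distributions.* Consider a distribution of the form
$$q\big(\omega(i,\beta,j)\big)\propto\prod_{b\in B}f_b(i,\beta_b)\,f'_b(\beta_b,j),\qquad f_b,f'_b\ge0,\tag{C.2}$$
with no mass elsewhere. It factorizes over the edges between active vertices. To see this, put $f_b$ on $a-b$, put $f'_b$ on an edge from $b$ to $F$, and put equality indicators on the edges of $F$.

To make $q$ positive, replace each zero value of a factor by $t$. Let the inactive vertices be independent of each other and of the active ones, each non-zero with probability $t$. The result $q^t$ satisfies (M). Our factors are rational, of polynomial bit length. So, for $t=2^{-\mathrm{poly}}$ with a large enough polynomial, $q^t$ is exponentially close to $q$ and all its entries are at least $2^{-\mathrm{poly}}$.

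In each case we construct, from an instance of an NP-hard problem, a table $n\ge0$ of polynomial size and polynomial counts. All variables outside $T\cup\{v,w\}$ are zero in every observation, and $X_v,X_w$ are empirically independent if $v\neq w$. We give an explicit number $U$ and a gap $\eta\ge1/\mathrm{poly}$ with the following properties.

- **Yes instances.** Some member of $\mathcal N(T)$, with all entries at least $2^{-\mathrm{poly}}$, has $\ell_T\ge U-\eta/2$.
- **No instances.** Every member of $\mathcal N(T)$ has $\ell_T\le U-\eta$.

The families constructed for yes instances do not depend on any parent other than $v,w$.

These properties suffice. Let $U'$ be the saturated log-likelihood of the margin of $n$ on $\{v,w\}$. In a topological order, the components before $T$ contribute at most $U'$ and those after $T$ contribute at most zero. We attain $U'$ within $\eta/4$ by making all variables outside $T$ independent. Here $X_v,X_w$ have their empirical margins, and the others are non-zero with probability $t$.

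For the positive table $Qn+1$, the maximum is therefore at least $Q(U+U'-3\eta/4)-\mathrm{poly}$ in a yes instance. In a no instance it is at most $Q(U+U'-\eta)$. A polynomially large $Q$ makes the difference greater than $3$, which proves hardness.

### Case 1

A *rectangle* of a zero-one matrix is an all-ones submatrix. The next lemma uses the gadget of [14].

**Lemma 4.** *Given a zero-one matrix $M$ and an integer $r\ge2$, it is NP-hard to distinguish between the following: the ones of $M$ can be partitioned into at most $r$ rectangles; they cannot be covered by $r$ rectangles.*

*Proof.* It is NP-hard to decide whether the vertices of a graph can be partitioned into at most $r_0$ complete sets [8, GT15]. Start from its adjacency matrix plus the identity.

For each ordered pair $(s,s')$ of adjacent vertices, add four rows $\rho_l$ and four columns $\sigma_l$, with $l\in\mathbb Z_4$. Put ones at
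$$(\rho_l,\sigma_l),\quad(\rho_l,\sigma_{l+1}),\quad(s,\sigma_l)\quad\text{for all }l,\qquad\text{and at }(\rho_1,s').$$
Let $r$ be $r_0$ plus four times the number of ordered pairs.

The four new rows give four rectangles. We may add row $s$ to the first and third of them, or to the second and fourth. Either choice partitions the new ones, and only the first also covers $(s,s')$. So a partition of the graph into $r_0$ complete sets, each giving a square rectangle, extends to a partition of $M$ into $r$ rectangles.

Conversely, no rectangle contains two of the entries $(\rho_l,\sigma_l)$, or one of them together with an original diagonal entry. In a cover by $r$ rectangles, at most $r_0$ therefore cover the original diagonal. The diagonal entries in each of these form a complete set. ∎

Give one vertex $b_1\in B$ exactly $r$ levels, and let $k=|\mathcal X_B|$. Let $M'$ be the block diagonal matrix formed from $M$ and an identity matrix of order $k-r$. Let $\nu$ be its number of ones.

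The rows of $M'$ are the levels of $a$, and its columns are the levels of $c$. The parent $v$ has one level for each position $(i,j)$ of a one. In that stratum we make the single observation $\omega(i,0,j)$. Put
$$U=-\nu\log\nu,\qquad\eta=1/(10k^2).$$

*Yes instances.* Assign the rectangles of a partition of $M$ to distinct classes that vanish off $b_1$. Assign the $k-r$ added diagonal entries bijectively to the classes that do not vanish off $b_1$. Write $\beta(i,j)$ for the class of an entry, and let $q$ be uniform on the configurations $\omega(i,\beta(i,j),j)$.

This distribution has the form (C.2). Let $f_b(i,s)$ indicate that some class used in row $i$ has $b$-coordinate $s$, and define $f'_b$ likewise for columns. The classes used in any one row or column differ only at $b_1$. So the product indicates that $\beta$ is used both in row $i$ and in column $j$, which means that $(i,j)$ is a one with $\beta(i,j)=\beta$.

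In stratum $(i,j)$, use $q^t$ after permuting the levels of each vertex of $B$ so that $\beta(i,j)$ becomes $0$. The margin on $S_v$ is unchanged, so (R) holds. The log-likelihood is exponentially close to $U$.

*No instances.* Suppose that $\ell_T>U-\eta$. By (R), the matrix $\pi=\sum_\beta R_\beta$ is the same in all observed strata. Put $z_{ij}=\nu\pi(i,j)$. Then $\sum z_{ij}\le\nu$, and the sum of $\log z_{ij}$ over the ones exceeds $-\eta$. Hence
$$\sum_{\text{ones}}(z_{ij}-1-\log z_{ij})+\sum_{\text{zeros}}z_{ij}<\eta .$$
So $z_{ij}\in[1/2,2]$ at the ones of $M'$, and $z_{ij}<\eta$ at its zeros.

Fix an observed stratum. Assign each one to a class $\beta$ with $\nu R_\beta(i,j)\ge1/(2k)$. If $(i,j)$ and $(i',j')$ are assigned to the same class, the rank-one identity gives
$$\nu R_\beta(i,j')\ge\frac{1}{8k^2}>\eta,$$
so $(i,j')$ is a one. Thus $k$ rectangles cover $M'$. Each added diagonal entry needs a rectangle of its own, so $r$ rectangles cover $M$. This is a contradiction.

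### Cases 2 and 3

We reduce from exact cover by triples. The instance is a family of three-element subsets of a set $E$, with each element in at most three of them. Deciding whether some subfamily partitions $E$ is NP-complete [8, SP2]. Put $m=|E|$. Asymptotic notation refers to $m\to\infty$, with constants depending only on $G$.

In Case 2, give one vertex of $B$ three levels, and put $\mathcal B=\mathcal X_B$ and $g=1$. In Case 3, give $a'$ and $c'$ the levels $\mathbb Z_3$, write classes as $(y_{a'},y_{c'})$, and put
$$\mathcal B=\{(0,s):s\in\mathbb Z_3\},\qquad g=3.$$
In both cases let
$$k=|\mathcal B|\ge3,\qquad N=km^4,\qquad\tau=1/(gN^2).$$

For each $e\in E$, choose $k$ distinct *labels* $i(e,\beta)$, with $\beta\in\mathcal B$. They are the triples containing $e$, padded with new symbols used nowhere else.

The levels of $a$ are the *base levels* $0,\dots,g-1$ and the labels. The levels of $c$ are the base levels and one further level $j_\beta$ for each $\beta\in\mathcal B$. The parent $v$ has levels $\{0\}\cup E$, and $w$ is binary. The observations are as follows.

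| stratum $(x_v,x_w)$ | observations |
|---|---|
| $(e,0)$ | $\omega(i(e,\beta),\beta,j_\beta)$ once, for each $\beta\in\mathcal B$ |
| $(0,0)$ | for each base level $s$, $N$ times: $s$ on $A$, zero elsewhere |
| $(e,1)$ | for each base level $s$, $N^2$ times: $s$ on $C$, zero elsewhere |
| $(0,1)$ | $g^2N^3/k$ times: zero everywhere |

The stratum totals form a table of rank one, as required.

Multiply the likelihood of stratum $(0,0)$ by $g^{gN}$, and that of each stratum $(e,1)$ by $g^{gN^2}$. After this normalization every stratum contributes a factor at most one. Let $L^*$ be the product of the factors, and put
$$L_0=(3\tau^k/N)^m\exp\{-(k+1)m\}.$$
We show that $L^*\ge(1-o(1))L_0$ is attainable in a yes instance, and that $L^*<L_0/2$ in a no instance. We may then take $U=\log L_0-(gN+mgN^2)\log g$ and $\eta=\log2$.

*No instances.* By (R), all strata $(\cdot,0)$ have the same margin on $S_v$. Let $\alpha$ be their common law of $X_a$. The strata $(e,0)$ and $(e,1)$ have the same margin on $S_w$. Let $\gamma_e$ be their law of $X_c$. Put $\mu_{e\beta}=\Pr(X_B=\beta,X_Z=0)$ in stratum $(e,0)$.

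By (C.1), the factor of that stratum is at most $\Phi_e\prod_\beta\gamma_e(j_\beta)$, where
$$\Phi_e=\prod_{\beta\in\mathcal B}\min\Big\{1,\frac{\alpha(i(e,\beta))}{\mu_{e\beta}}\Big\}.$$
By the inequality of arithmetic and geometric means, the factors of $(0,0)$ and $(e,1)$ are at most
$$\exp\Big\{-gN\sum_{\text{labels}}\alpha(i)\Big\}\qquad\text{and}\qquad\exp\Big\{-\sum_\beta\gamma_e(j_\beta)/\tau\Big\}.$$
Since $z\exp(-z/\tau)\le\tau\exp(-1)$, we obtain
$$L^*\le\tau^{km}\exp(-km)\,\exp\Big\{-gN\sum_{\text{labels}}\alpha(i)\Big\}\prod_e\Phi_e .\tag{C.3}$$

Suppose that $L^*\ge L_0/2$. Then every normalized factor is at least $N^{-O(m)}$. Let $z_s/g$ be the probability, in stratum $(0,0)$, of the restriction to $S_v$ of the observation with base level $s$. Then
$$\sum_s z_s\le g,\qquad\sum_s\log z_s\ge-O(m\log N/N).$$
Summing $z_s-1-\log z_s$ shows that $z_s=1+O(\delta)$, where $\delta=(m\log N/N)^{1/2}$. Note that $m\delta\to0$. The same argument applies to $S_w$ in each stratum $(e,1)$.

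Consequently the labels have total $\alpha$-probability $O(\delta)$. In stratum $(e,0)$, the event $X_{S_v}=0$ has probability $1/g+O(\delta)$, and the event $X_{Z\cap S_w}=0$ has probability $1-O(\delta)$. Their intersection is contained in $\{X_B\in\mathcal B,\ X_Z=0\}$, so
$$\sum_{\beta\in\mathcal B}\mu_{e\beta}\ge1/g-O(\delta).\tag{C.4}$$

Let $i_e$ be a label of $e$ with the largest $\alpha$-probability. Let $\mu^{(1)}\ge\mu^{(2)}$ be the two largest of the numbers $\mu_{e\beta}$. By (C.4), $\mu^{(1)}\ge1/(2gk)$ for large $m$.

If $\mu^{(2)}\ge2k\alpha(i_e)$, then
$$\Phi_e\le\frac{\alpha(i_e)^2}{\mu^{(1)}\mu^{(2)}}\le g\alpha(i_e).$$
Otherwise all but the largest of the $\mu_{e\beta}$ are $O(\delta)$, so $\mu^{(1)}\ge1/g-O(\delta)$, and we use $\Phi_e\le\alpha(i_e)/\mu^{(1)}$. In either case
$$\Phi_e\le(1+O(\delta))\,g\alpha(i_e).$$

Let $\kappa_i\le3$ be the number of elements $e$ with $i_e=i$. Substitute the last bound in (C.3), and maximize each expression $(g\alpha(i))^{\kappa_i}\exp\{-gN\alpha(i)\}$ separately. With $0^0=1$, this gives
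$$L^*\le(1+o(1))\,L_0\prod_i(\kappa_i/3)^{\kappa_i}.$$
If every $\kappa_i$ were $0$ or $3$, the chosen labels would form an exact cover. So some $\kappa_i$ is $1$ or $2$, and the product is at most $4/9$. For large $m$ this contradicts $L^*\ge L_0/2$.

*Yes instances.* Fix an exact cover. Put $\alpha(i)=3/(gN)$ for its triples, and $\alpha(i)=\tau$ for all other labels. The total mass of the labels is
$$\Lambda=m/(gN)+O(m/N^2).$$
Put $\alpha(0)=1/g-\Lambda$, and give each other base level mass $1/g$.

For $e\in E$, let $\beta^*$ be the unique class whose label $i(e,\beta^*)$ belongs to the cover. In Case 3 write $\beta^*=(0,s^*)$, and in Case 2 put $s^*=0$. Define a distribution $q_e$ on the configurations $\omega$ as follows.

- For each $\beta\in\mathcal B\setminus\{\beta^*\}$, put mass $\tau$ on $\omega(i(e,\beta),\beta,j_\beta)$.
- Give the class $\beta^*$ mass $1/g-(k-1)\tau$, with $X_a$ and $X_c$ independent within it. Here $X_a$ takes the level $0$ and all labels not used in the previous item, with masses given by $\alpha$. The variable $X_c$ takes the level $j_{\beta^*}$ with mass $\tau$, and the level $s^*$ otherwise.
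- In Case 3, put mass $1/3$ on $\omega(s,(s,s+s^*),s+s^*)$ for $s=1,2$.

Each level of $a$ determines the class, and so does each level of $c$. The two variables are independent within each class. Hence $q_e$ has the form (C.2). Its margin on $A$ does not depend on $e$.

Use $q_e$ in stratum $(e,0)$. In stratum $(0,0)$, give $A$ this common margin. In stratum $(e,1)$, give $C$ its margin under $q_e$. Set all remaining variables in these two kinds of stratum to zero, and set all variables in stratum $(0,1)$ to zero. Then (R) holds.

The factor of $(e,0)$ is at least $3\tau^k/N$. The normalized factors of $(0,0)$ and $(e,1)$ are
$$(1-g\Lambda)^N=(1+o(1))\exp(-m),\qquad(1-gk\tau)^{N^2}=(1+O(N^{-2}))\exp(-k).$$
Thus $L^*\ge(1-o(1))L_0$.

It remains to make this family positive while keeping (R) exact. Replace each $q_e$ by $q_e^t$, and let $\alpha^t$ be the $A$-margin of one of them. Multiply each $q_e^t$ by the ratio of $\alpha^t$ to its own $A$-margin. This preserves (M), because $A$ is complete. It makes all the $A$-margins equal, and it changes each distribution by an exponentially small amount.

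In the other strata, use the corresponding new margin on $A$ or $C$. Replace each variable that was set to zero by an independent variable that is non-zero with probability $t$, spread evenly over its non-zero levels.

The inactive vertices now have the same independent law in every stratum. The only active vertices of $S_v$ are those of $A$, and the only active vertices of $S_w$ are those of $C$. So (M) and (R) hold exactly. All entries are at least $2^{-\mathrm{poly}}$, and the log-likelihood has changed by $o(1)$. This completes the proof of Theorem 4.2. ∎
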